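# Where Affine Corrections End: Exponential Lower Bounds for Order-Preserving Click Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

The affine estimator removes trust bias when click probabilities are affine in relevance. We determine how far it can be improved when they are not. We assume a fixed displayed ranking, known increasing click curves, and clicks that are independent given relevance. A correction may use every click on the list, and its expected labels only need to have the right order.

Suppose that each of finitely many curves is approximately shared by $n$ ranks. We prove that every single-session correction that orders smaller relevance gaps than the best affine correction has a noise-to-signal ratio of $e^{\Omega(n)}$. If variance is ignored, exact order preservation from single sessions is possible precisely when the curves are related by linear-fractional maps. For these *projective* models we give an estimator. We also determine the least possible variance at tied relevances, up to factors polynomial in the list length and in the logarithm of that variance. In an example with $K$ ranks, this variance is inflated by $e^{\Theta(K)}$, whereas pairwise comparisons are inflated by at most 5.

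## 1 Introduction

Counterfactual learning to rank turns clicks into relevance labels. Inverse Propensity Scoring (IPS) does so with a linear correction [13]. Vardasbi, Oosterhuis and de Rijke [19] showed that, for a fixed displayed ranking, linear corrections generally fail under trust bias, even if they only have to put rankers in the right order. They then showed that affine corrections succeed.

Real clicks need not be affine in relevance. Chen et al. [7] report a matrix of click rates, by position and relevance grade, of rank five. An affine model allows rank two. It is therefore natural to ask whether a third kind of correction lies beyond linear and affine ones.

The strongest answer we know is due to Oosterhuis [15]: an unbiased average of individually transformed clicks requires an affine click model. This leaves four ways out. A correction could:

- combine the clicks on different items;
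- aim only for the right order, as in the definition of unbiasedness in [19];
- ignore small relevance gaps;
- combine several sessions.

We allow all four. They do extend what can be corrected, but on long lists the improvement over per-item corrections costs exponential variance. Our contributions are:

1. **A lower bound for arbitrary click curves** (Theorem 1). If each curve of a finite set is approximately shared by many ranks, beating the resolution of the best affine correction requires exponential noise. With $m$ sessions per query, the same holds for per-item polynomials of degree $m$.
2. **The limit when variance is ignored** (Theorems 2 and 3). Single sessions can be corrected exactly if and only if the model is projective. When every curve is repeated arbitrarily often, ratios of per-item polynomials are optimal at every resolution.
3. **The variance exponent of every projective model** (Theorem 4), measured at tied relevances. The lower bound holds for all $m$, and we match it for odd $m$.

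All results concern the model of Section 3. Table 1 lists the notation.

**Table 1: Notation.**

| Symbol | Description |
|---|---|
| $K$, $m$ | list length; number of sessions that share a relevance vector |
| $\gamma_k$, $g_k$ | relevance and click curve at rank $k$ |
| $\hat r_k$, $F_k$ | label of item $k$ and its expectation given $\gamma$ |
| $V_g$ | the span of $1,g,\dots,g^m$ |
| $\delta_m(\mathcal G)$ | best resolution of per-item corrections |
| $\alpha_k,\beta_k,\kappa_k$ | slope, intercept and curvature of a projective curve |

## 2 Background and Related Work

### 2.1 Affine corrections

In the trust bias model [1], the click probability at rank $k$ is $\alpha_k\gamma_k+\beta_k$. The affine estimator [19] gives that item the label $(c_k-\beta_k)/\alpha_k$, where $c_k$ is its click, and substitutes the labels into a ranking metric. Later work added changing logging policies [17] and doubly robust estimation [16], within the same model. Additive two-tower models [10] with a logistic link lie outside it.

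### 2.2 Related results and techniques

Rasch [18] removed a latent ability by comparing two logistic responses. Chamberlain [6] proved a converse for two-period panels. Linear dependence among outcome probabilities is central to that converse and to later identification results [4, 8, 14]. Theorem 2 adapts this idea to rank-specific curves. Aiyer and Shao [2] use moment matching to study repeated comparisons by heterogeneous users. Known impossibility results for ranking surrogates [5, 9] concern consistency rather than variance.

We borrow three tools: the entropy proof of Chang's inequality [12], the extreme-point proof of de Finetti's theorem [11], and the idea of weighted Cauchy formulas [3]. We know of no earlier counterpart to Theorems 1, 3 and 4.

## 3 Non-Affine Trust Bias

There are $K\ge2$ items, and item $k$ is displayed at rank $k$. Each rank has a known *click curve* $g_k:[0,1]\to[0,1]$, which is continuous and strictly increasing.

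A *record* consists of $m$ sessions with the same relevance vector $\gamma\in[0,1]^K$. Given $\gamma$, its clicks $c_k^s$ are independent, with $P(c_k^s=1)=g_k(\gamma_k)$. Each record draws its own $\gamma$ from a *population*. The case $m=1$ describes queries that do not recur, or relevance that varies between users.

A *correction* is any function $\hat r$ from the clicks of a record to $\mathbb R^K$. Its labels are averaged over records. Write $F_k(\gamma)=\mathbb E_\gamma[\hat r_k]$. This is a polynomial in $g_1(\gamma_1),\dots,g_K(\gamma_K)$ of degree at most $m$ in each variable. Every such polynomial arises, because $g_k(\gamma_k)^s$ is the mean of a product of $s$ clicks. If such a polynomial vanishes on an open set of relevance vectors, it vanishes identically.

**Definition 1.** A correction is *order-preserving* if $F_i-F_j$ always has the sign of $\gamma_i-\gamma_j$. For $0\le\delta<1/2$, it is *$\delta$-monotone* if
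$$\gamma_i-\gamma_j\ge\delta\quad\Longrightarrow\quad F_i(\gamma)\ge F_j(\gamma)\qquad(i\ne j).$$
It *resolves* $\delta$ if, in addition, the $F_k$ are not all the same function.

Order preservation is the criterion of [19] for one query and a top-1 metric. It is also necessary for other metrics. Suppose that statistics $H_f$ order all rankings $f$ correctly in expectation, under a metric with strictly decreasing rank weights. Let $\hat r_k$ be the mean of $H_f$ over the rankings that put $k$ first. Pairing rankings that differ by a swap of $i$ and $j$ shows that $\hat r$ is order-preserving.

We first measure noise on an easy comparison.

**Definition 2.** Let $\pi_{ij}$ be the uniform population on $\{\gamma:\gamma_i-\gamma_j\ge1/2\}$. The *signal* and the *noise-to-signal ratio* are
$$L_{ij}(F)=\mathbb E_{\pi_{ij}}[F_i-F_j],\qquad \mathrm{NSR}_{ij}=\frac{\mathbb E_{\pi_{ij}}[(\hat r_i-\hat r_j)^2]}{L_{ij}(F)^2}.$$

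The standard error of the averaged difference falls below its mean only after $\mathrm{NSR}_{ij}-1$ records.

## 4 Existing Methods and Non-Affine Trust Bias

### 4.1 Per-item corrections

Let $\mathcal G$ be a finite set of click curves. A per-item correction has expected label $A_g(\gamma_k)$, with $A_g\in V_g$, at every rank $k$ with curve $g$. Define $\delta_m(\mathcal G)$ as the least $\delta\ge0$ for which there are $A_g\in V_g$, not all the same constant, with
$$A_g(x)\ge A_{g'}(y)\qquad\text{for all }g,g'\in\mathcal G\text{ and }x-y\ge\delta.\tag{1}$$
The minimum exists by compactness, after normalizing the coefficients modulo a common constant.

We have $\delta_m(\mathcal G)<1/2$. Indeed, $A_g=g-g(1/2)$ satisfies (1) strictly on the compact set $x-y\ge1/2$, and hence on a slightly larger set.

For $\delta<1/2$, no $A_g$ in a solution is constant. Otherwise all the others would equal that constant on $[\delta,1-\delta]$, and therefore everywhere.

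For $m=1$, each $A_g$ thus has the form $(g-\beta)/\alpha$ with $\alpha>0$. So **$\delta_1(\mathcal G)$ is the resolution of the affine estimator with the best parameters**. It is zero exactly when the curves are affine functions of one another.

### 4.2 Listwise corrections cannot cheaply do better

Distances between curves are in the supremum norm.

**Theorem 1.** *Fix a finite set $\mathcal G$, an integer $m\ge1$, and $0\le\delta<\delta_m(\mathcal G)$. There are $\varepsilon,c,n_0>0$ with the following property. Suppose that a list contains disjoint sets $I_g$, $g\in\mathcal G$, each of $n\ge n_0$ ranks whose curves are within $\varepsilon$ of $g$. Then every correction that resolves $\delta$ satisfies*
$$\mathrm{NSR}_{ij}\ge e^{cn}\qquad\text{for all distinct }i,j\in\textstyle\bigcup_g I_g .$$

The threshold is exact. If all curves of the list belong to $\mathcal G$, an optimal solution of (1) resolves $\delta_m(\mathcal G)$, and its ratios are bounded independently of $K$.

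The tolerance $\varepsilon$ lets the theorem cover lists whose curves are all different. An example is $g_k=g(\cdot,k/K)$ for a continuous profile $g$, where $n=\Omega(K)$.

We need one lemma. Let $\|F\|$ be the maximum, over pairs $a,b$, of the sum of the absolute coefficients of the polynomial $F_a-F_b$. It bounds every $|F_a-F_b|$.

**Lemma 1.** *If $F$ resolves some $\delta<1/2$, then $L_{ij}(F)>0$ for all $i\ne j$. Moreover, for fixed $\mathcal G,m,\delta,t$ there are $\varepsilon,C>0$ such that*
$$\|F\|\le C\,L_{ij}(F)\qquad(i\ne j)$$
*for every $\delta$-monotone $F$ on at most $t$ ranks whose curves are within $\varepsilon$ of members of $\mathcal G$.*

*Proof.* Suppose that $F$ is $\delta$-monotone and $L_{ij}(F)=0$. The integrand is continuous and non-negative, so $F_i=F_j$ on an open set, and hence everywhere. For any other $k$, we have $F_i\ge F_k\ge F_j$ on the nonempty open set where $\gamma_i-\gamma_k>\delta$ and $\gamma_k-\gamma_j>\delta$. Hence all the $F_k$ coincide. This proves the first claim.

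If the second claim failed, there would be a sequence with $\|F\|=1$, $L_{ij}(F)\to0$, and curves converging to members of $\mathcal G$. Along a subsequence, the coefficients of all differences converge. The limit is $\delta$-monotone and has norm one and zero signal, which contradicts the first claim. ∎

If we keep some ranks, and freeze or integrate out the other relevances, the remaining labels are still $\delta$-monotone. So the lemma applies to small subsets of a long list.

*Proof of Theorem 1.* Suppose the theorem is false. Then there is a sequence of lists and corrections with $\varepsilon\to0$, $n\to\infty$ and $(\log B)/n\to0$, where $B=\mathrm{NSR}_{ij}$. Scale each correction so that $L_{ij}(F)=1$. Let $C$ be the constant of Lemma 1 for $t=4$. Unmarked expectations and $L^1$ norms refer to the uniform distribution on the cube.

*Step 1: candidate per-item labels.* For $a\in\bigcup_gI_g\setminus\{i,j\}$, put
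$$A_a(x)=\mathbb E[F_a-F_j\mid\gamma_a=x]\in V_{g_a}.$$
Lemma 1, applied to $\{i,j,a\}$, bounds the coefficients of $A_a$ by $C$. For $b\notin\{i,j,a\}$, put
$$e_{ab}=\big\|\mathbb E[F_a-F_j\mid\gamma_a,\gamma_b]-A_a(\gamma_a)\big\|_1 .$$

*Step 2: most other items have little influence.* Every $f\ge0$ on a cube, with $\mathbb Ef>0$, satisfies
$$\sum_b\big\|\mathbb E[f\mid\gamma_b]-\mathbb Ef\big\|_1^2\le2(\mathbb Ef)^2\log\frac{\mathbb Ef^2}{(\mathbb Ef)^2}.\tag{2}$$
To see this, treat $f/\mathbb Ef$ as a density. By Jensen's inequality, its relative entropy to the uniform law is at most the logarithm in (2). This relative entropy is at least the sum of those of the marginals. Pinsker's inequality then gives (2).

Fix $a$ and $x$, and let $\gamma'$ collect the coordinates other than $i,j,a$. Define
$$H(\gamma')=\mathbb E[F_a-F_j\mid\gamma_a=x,\gamma'],\qquad D(\gamma')=\mathbb E_{\pi_{ij}}[F_i-F_j\mid\gamma'].$$
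Then $D\ge0$, $\mathbb ED=1$ and $\mathbb ED^2\le B$. Lemma 1, with $\gamma'$ frozen, gives $|H|\le CD$. Thus $f=H+2CD$ lies between $CD$ and $3CD$.

Apply (2) to $f$ and to $D$, and use $H=f-2CD$. This gives
$$\sum_b\big\|\mathbb E[H\mid\gamma_b]-\mathbb EH\big\|_1^2\le36C^2\log(9B)+16C^2\log B.$$
Integrating over $x$ and using Jensen's inequality, we obtain
$$\sum_be_{ab}^2\le52C^2\log(9B).\tag{3}$$

*Step 3: the limit.* Choose two distinct ranks at random from each $I_g\setminus\{i,j\}$. By (3), the sum of $e_{ab}^2$ over the chosen pairs has expectation $O(\log(9B)/n)=o(1)$. Fix choices for which this sum tends to zero. For chosen $a\ne b$, let
$$D_{ab}(x,y)=\mathbb E[F_a-F_b\mid\gamma_a=x,\gamma_b=y].$$
This function has three properties:

- It is non-negative for $x-y\ge\delta$.
- It is within $e_{ab}+e_{ba}$ of $A_a(x)-A_b(y)$ in $L^1$.
- Its mean over $x-y\ge1/2$ is $L_{ab}(F)\ge1/C$. This follows from Lemma 1 on $\{i,j,a,b\}$, where $1=L_{ij}\le\|F\|\le CL_{ab}$.

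Pass to a subsequence along which the coefficients of the chosen $A_a$ converge. For each $g$ we obtain two limit functions in $V_g$. By continuity, the limits satisfy $A_a(x)\ge A_b(y)$ whenever $a\ne b$ and $x-y\ge\delta$. The difference has positive mean over $x-y\ge1/2$.

Let $A_g$ be the average of the two limits for $g$. Averaging the inequalities gives (1), including the case $g=g'$. The positive mean shows that $A_g$ is not constant. This contradicts $\delta<\delta_m(\mathcal G)$. ∎

## 5 Projective Corrections for Trust Bias

We now ask what can be corrected if any variance is acceptable.

### 5.1 The projective estimator

Call a model *projective* if there is a continuous, strictly increasing $u:[0,1]\to\mathbb R$ with
$$g_k=\beta_k+\alpha_k\frac{u}{1+\kappa_ku},\qquad\alpha_k>0,\quad1+\kappa_ku>0.\tag{4}$$
Equivalently, each $g_k$ is a linear-fractional function of $g_1$ with no pole on its range. In that case one may take $u=g_1-g_1(\gamma_0)$, for any level $\gamma_0$.

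The class contains the affine model. It also contains logistic models with rank-dependent shifts, floors and ceilings.

Write $u_k=u(\gamma_k)$, and let $\phi_k=(c_k-\beta_k)/\alpha_k$ be the affine label. The *projective estimator* uses the labels
$$\hat r_k=\phi_k\prod_{l\ne k}(1-\kappa_l\phi_l).\tag{5}$$
When all $\kappa_l=0$, this is the affine estimator.

**Theorem 2.** *For $m=1$ and any $K\ge2$, the following are equivalent.*

1. *The model is projective.*
2. *An order-preserving correction exists.*
3. *For all $i\ne j$, a population in which $\gamma_i>\gamma_j$ always holds never has the same click distribution as a population in which $\gamma_i<\gamma_j$ always holds.*

*Proof.* (1⇒2) We have $\mathbb E\phi_k=u_k/(1+\kappa_ku_k)$ and $\mathbb E[1-\kappa_k\phi_k]=1/(1+\kappa_ku_k)$. By independence, (5) gives
$$F_k=W(\gamma)\,u_k,\qquad W(\gamma)=\prod_l(1+\kappa_lu_l)^{-1}>0 .$$

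(2⇒3) The mean of $\hat r_i-\hat r_j$ has opposite signs in the two populations.

(3⇒1) Fix $k\ne1$, and hold all relevances except $\gamma_1=x$ and $\gamma_k=y$ constant. The click distribution of a population is then determined by the mean of
$$\psi(x,y)=\big(1,\ g_1(x),\ g_k(y),\ g_1(x)g_k(y)\big).$$

Suppose that the vectors $\psi(x,x)$ span $\mathbb R^4$. Choose four interior points $x_s$ that give a basis. The centroid of these vectors lies in the relative interior of their simplex. For small $\xi>0$, it therefore also lies in the convex hull of the $\psi(x_s+\xi,x_s)$, and in that of the $\psi(x_s,x_s+\xi)$. This contradicts statement 3.

Hence $(a_0+a_1g_1)\,g_k=b_0+b_1g_1$ for some nonzero coefficient vector. Here $(a_0,a_1)\ne0$, because $g_1$ is not constant. If $a_0+a_1g_1$ vanished at some point, the right side would vanish there too, and $g_k$ would be constant. So $g_k$ is linear-fractional in $g_1$, without a pole. ∎

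Outside the projective class, no method can decide between the two populations constructed in the proof, however many single sessions it receives.

Inside the class, (5) orders all rankings of a query correctly, under every linearly decomposable metric with gain $u$. It does reweight queries by $W$, so it is not unbiased for the metric averaged over queries. For this reason it does not contradict [15].

### 5.2 Ratios are optimal on long lists

The next result shows that the product form of (5) is also optimal for approximate ordering and for several sessions.

**Theorem 3.** *Fix a finite set $\mathcal G$, an integer $m\ge1$, and $0\le\delta<1/2$. The following are equivalent.*

1. *For every $n\ge2$, some correction resolves $\delta$ on the list with $n$ copies of each curve in $\mathcal G$.*
2. *There are $A_g,w_g\in V_g$, with $w_g\ge0$, such that for all $g,g'\in\mathcal G$ the function*
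$$A_g(x)w_{g'}(y)-A_{g'}(y)w_g(x)\tag{6}$$
*is non-negative for $x-y\ge\delta$ and is not identically zero.*

*Proof.* (2⇒1) Take $F_k=A_{g_k}(\gamma_k)\prod_{l\ne k}w_{g_l}(\gamma_l)$.

(1⇒2) Index ranks by $\mathcal G\times\mathbb N$. A *system* assigns to each finite set $T$ of at least two ranks the differences $D^T_{ab}=F_a-F_b$, $a,b\in T$, of some $\delta$-monotone $F$ on $T$. We require two properties:

- It is invariant under permutations of ranks with the same curve.
- It is consistent: $\int_0^1D_{ab}^{T\cup\{k\}}\,d\gamma_k=D^T_{ab}$ for $k\notin T$.

Fix two ranks $i,j$, and call a system *normalized* if $L_{ij}=1$. By Lemma 1, applied to $T\cup\{i,j\}$, the coefficients of $D^T$ are bounded by a constant, depending on $T$, times $L_{ij}$. In particular, a system with $L_{ij}=0$ is zero.

Normalized systems exist. Symmetrize the correction for $n$ copies; its signals remain positive by Lemma 1. Normalize it, and take a diagonal subsequence of its marginals as $n\to\infty$. The normalized systems form a compact convex set in the product topology. By the Krein–Milman theorem, this set has an extreme point $D$.

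Fix $g\in\mathcal G$ and a measurable $\varphi:[0,1]\to[0,1]$. For a rank $k\notin T$ with curve $g$, define
$$(D^\varphi)^T_{ab}=\int_0^1D_{ab}^{T\cup\{k\}}\,\varphi(\gamma_k)\,d\gamma_k .$$
By invariance, the choice of $k$ is irrelevant. Both $D^\varphi$ and $D^{1-\varphi}$ are systems, and their sum is $D$. Extremality gives $D^\varphi=L_{ij}(D^\varphi)\,D$.

Let $w_g(x)$ be the signal $L_{ij}$ of $D^{\{i,j,k\}}$ with $\gamma_k=x$ frozen. Then $w_g\in V_g$, $w_g\ge0$, $\int w_g=1$, and $L_{ij}(D^\varphi)=\int w_g\varphi$. Since $\varphi$ was arbitrary,
$$D_{ab}^{T\cup\{k\}}=w_g(\gamma_k)\,D_{ab}^T.\tag{7}$$

Take distinct ranks $a,b,e$, where $a$ and $b$ have curves $g$ and $g'$, and $e$ has a fixed reference curve. Put $A_g(x)=\int_0^1D^{\{a,e\}}_{ae}(x,z)\,dz$. Substitute (7) into the identity $D_{ab}=D_{ae}-D_{be}$ on $\{a,b,e\}$, and integrate over $\gamma_e$. This shows that $D_{ab}^{\{a,b\}}$ equals (6). It is non-negative where required, and it is nonzero by Lemma 1. ∎

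### 5.3 The variance of projective corrections

Fix a projective model and a level $\gamma_0\in(0,1)$. Choose the form (4) with $u(\gamma_0)=0$. A subscript $0$ refers to the tied vector $(\gamma_0,\dots,\gamma_0)$. There the affine labels $\phi_k^s$ are independent, with mean zero and variance
$$v_k=\beta_k(1-\beta_k)/\alpha_k^2 .$$

Call a correction *tie-preserving* if $\gamma_i=\gamma_j$ implies $F_i=F_j$. Every order-preserving correction has this property. For a tie-preserving correction,
$$F_i-F_j=h\,(u_i-u_j)+O(\|u\|^2).$$
The slope $h$ is the same for all pairs, because the differences sum to zero around every triple. Define the *variance inflation*
$$\mathcal I=\max_{i\ne j}\frac{\operatorname{Var}_0(\hat r_i-\hat r_j)}{h^2(v_i+v_j)},$$
with $\mathcal I=\infty$ if $h=0$. The single-session affine estimator in an affine model has $\mathcal I=1$.

For $\omega\in\mathbb C$, put
$$z_k(\omega)=v_k|\omega-\kappa_k|^2,\qquad\rho_k=\frac{z_k}{1+z_k},\qquad\Phi_m=\min_{t\in\mathbb R}\prod_{k=1}^K\frac1{1-\rho_k(t)^m}.$$
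In particular, $\Phi_1=\min_t\prod_k\big(1+v_k(t-\kappa_k)^2\big)$.

**Theorem 4.** *In a projective model, every tie-preserving correction satisfies*
$$\mathcal I\ \ge\ \frac{\Phi_m}{8mK^2(2+\log\Phi_m)^2}.$$
*For odd $m$, some order-preserving correction has $\mathcal I\le2\Phi_m$.*

The idea of the lower bound is that ties persist at complex relevance values. A correction with small variance would then give an almost holomorphic function that decays like $1/\omega$, and Green's formula rules this out.

*Proof.* **Lower bound.** Assume $h\ne0$. Let $*$ be a rank that minimizes $v_k$. Subtract $\hat r_*$ from every label, which leaves $h$ and $\mathcal I$ unchanged. Now
$$\mathbb E_0\hat r_k^2\le2\mathcal Ih^2v_k.\tag{8}$$

*Step 1: complex relevances.* Use the coordinates $y_k=u_k/(1+\kappa_ku_k)$. The likelihood ratio of the clicks at rank $k$, relative to the tied vector, is
$$\Lambda_k(y_k)=\prod_{s=1}^m(1+y_k\phi_k^s/v_k).$$
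So $F_k(y)=\mathbb E_0[\hat r_k\prod_l\Lambda_l(y_l)]$, and this polynomial extends to complex $y$.

For a nonempty set $S$ of ranks, consider the point with $y_l=1/(\kappa_l-\omega)$ for $l\in S$, and $y_l=0$ otherwise. For real $\omega$ of large modulus, this point gives all items of $S$ the same value $u=-1/\omega$. The $F_k$ with $k\in S$ therefore agree there. They are rational in $\omega$, so they agree identically. Call this function $F_S(\omega)$.

Put $\tau_k=\rho_k(\omega)^m$, and write $\Lambda_k$ for $\Lambda_k(1/(\kappa_k-\omega))$. By independence,
$$\mathbb E_0\Lambda_k=1,\qquad\mathbb E_0|\Lambda_k|^2=(1+1/z_k)^m=1/\tau_k,\qquad\mathbb E_0|1-\tau_k\Lambda_k|^2=1-\tau_k.\tag{9}$$

*Step 2: an almost holomorphic function.* Define
$$G(\omega)=\sum_{S\ne\emptyset}(-1)^{|S|+1}F_S(\omega)\prod_{k\in S}\tau_k(\omega).$$
The denominator of $F_S$ divides $\prod_{k\in S}(\omega-\kappa_k)^m$, which the factors $\tau_k$ cancel. Hence $G$ is smooth on $\mathbb C$.

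If $*\in S$, then $F_S=0$. Otherwise $F_S=-h/\omega+O(|\omega|^{-2})$ at infinity. Also $\tau_k=1+O(|\omega|^{-2})$. The signs of the nonempty sets that avoid $*$ sum to one, so $G=-h/\omega+O(|\omega|^{-2})$.

Write $\bar\partial=\partial/\partial\bar\omega$, and let $dA$ denote area measure. Green's formula gives
$$\int_{|\omega|<R}\bar\partial G\,dA=\frac1{2\mathrm i}\oint_{|\omega|=R}G\,d\omega\ \longrightarrow\ -\pi h\qquad(R\to\infty).\tag{10}$$

*Step 3: bounding the derivative.* Away from the points $\kappa_k$, each $F_S$ is holomorphic, so only the weights are differentiated. In the terms that contain $\bar\partial\tau_k$, represent $F_S$ by the label $\hat r_k$. Summing over $S\ni k$ gives
$$\bar\partial G=\sum_k\bar\partial\tau_k\ \mathbb E_0\Big[\hat r_k\Lambda_k\prod_{l\ne k}(1-\tau_l\Lambda_l)\Big].$$

Write $\Phi=\Phi_m$. Since $\tau_l(\omega)\ge\tau_l(\operatorname{Re}\omega)$, we have $\prod_l(1-\tau_l)\le1/\Phi$ on all of $\mathbb C$. The Cauchy–Schwarz inequality, with (8) and (9), now yields
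$$|\bar\partial G|\le|h|\sqrt{2\mathcal I}\,\sum_k\frac{\sqrt{v_k}\,|\bar\partial\tau_k|}{\sqrt{\tau_k}}\min\Big\{1,\frac1{\sqrt{\Phi(1-\tau_k)}}\Big\}.$$

*Step 4: integration.* In polar coordinates around $\kappa_k$, we have $|\bar\partial\tau_k|=\sqrt{v_kz_k}\;d\tau_k/dz_k$. Integrating over the angle turns $dA$ into $\pi\,dz_k/v_k$. Moreover, $1-\tau_k\le m(1-\rho_k)=m/(1+z_k)$, so $z_k\le m/(1-\tau_k)$.

The integral of the $k$th summand is thus at most $\pi\sqrt m\,J$, where
$$J=\int_0^1\min\Big\{\frac1{\sqrt{1-\tau}},\frac1{\sqrt\Phi\,(1-\tau)}\Big\}\frac{d\tau}{\sqrt\tau}\ \le\ 2\int_0^1\min\Big\{\frac1{\sqrt x},\frac1{\sqrt\Phi\,x}\Big\}dx=\frac{2(2+\log\Phi)}{\sqrt\Phi}.$$
Here we substituted $x=1-\sqrt\tau\le1-\tau$. With (10), we obtain $1\le\sqrt{2\mathcal Im}\,KJ$, which is the lower bound.

**Upper bound.** A minimizer $t$ in the definition of $\Phi_m$ lies between the smallest and the largest $\kappa_k$, so $1+tu>0$. Replacing $u$ by $u/(1+tu)$ replaces $\kappa_k$ by $\kappa_k-t$, and leaves $\alpha_k$, $\beta_k$ and all slopes $h$ unchanged. We may therefore assume $t=0$.

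For one rank, drop the subscript, let $\rho=\rho(0)$, and define
$$\hat b^{\,s}=\rho+(1-\rho)\kappa\phi^s,\qquad\hat w=\frac{1-\prod_{s\le m}\hat b^{\,s}}{1-\rho^m},\qquad\hat a=\frac{1-\rho}{1-\rho^m}\sum_{s\le m}\phi^s\prod_{s'<s}\hat b^{\,s'} .$$
The mean $b$ of $\hat b^{\,s}$ satisfies $1-b=(1-\rho)/(1+\kappa u)>0$. For odd $m$, it follows that
$$w:=\mathbb E\hat w=\frac{1-b^m}{1-\rho^m}>0.$$
Summing a geometric series gives $\mathbb E\hat a=uw$.

The correction $\hat r_k=\hat a_k\prod_{l\ne k}\hat w_l$ therefore has $F_k=u_k\prod_lw_l$. It is order-preserving, and $h=1$ because $w=1$ at $u=0$.

At the tied vector, $\mathbb E_0\hat b^{\,s}=\mathbb E_0(\hat b^{\,s})^2=\rho$, and the summands of $\hat a$ are orthogonal. Thus
$$\mathbb E_0\hat w^2=\frac1{1-\rho^m},\qquad\mathbb E_0\hat a^2=\frac{(1-\rho)v}{1-\rho^m}.$$
Consequently $\mathbb E_0\hat r_k^2\le v_k\Phi_m$, and $\mathcal I\le2\Phi_m$. ∎

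For $m=1$, this construction is the estimator (5) after the change of scale.

### 5.4 Relation with scoring and pairwise methods

The lower bound also applies to smooth scoring methods. Let $P_\gamma$ be the distribution of a record. Let $\mathsf S$ map click distributions to scores in $\mathbb R^K$, and suppose it is differentiable at $P_0$. An example is the minimizer of a smooth expected loss with a nonsingular Hessian.

**Corollary 1.** *In a projective model, suppose that $\gamma_i\ge\gamma_j$ implies $\mathsf S_i\ge\mathsf S_j$ at every mixture of $P_0$ and $P_\gamma$. Then the influence function of $\mathsf S$ at $P_0$ obeys the lower bound of Theorem 4.*

*Proof.* All scores are equal at $P_0$. The influence function $\hat r$ has $F(\gamma)$ equal to the derivative of $\mathsf S((1-\xi)P_0+\xi P_\gamma)$ at $\xi=0$. So $\gamma_i\ge\gamma_j$ implies $F_i\ge F_j$, and $\hat r$ preserves ties. ∎

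By the delta method, $\mathcal I$ is then the asymptotic variance inflation of the scores computed from the empirical distribution.

Comparing items two at a time avoids the bound. The statistic
$$\phi_i-\phi_j+(\kappa_i-\kappa_j)\phi_i\phi_j\tag{11}$$
has mean $(u_i-u_j)/\big((1+\kappa_iu_i)(1+\kappa_ju_j)\big)$, which has the correct sign. Its variance inflation is
$$1+(\kappa_i-\kappa_j)^2\,\frac{v_iv_j}{v_i+v_j},$$
which does not involve the other ranks. The exponential cost therefore comes from requiring all comparisons to be differences of one label per item.

## 6 Example and Discussion

Suppose that rank $k$ is examined with probability $k^{-\eta}$, and that the odds of perceiving an item as relevant are divided by $k$:
$$g_k(\gamma)=k^{-\eta}\frac{\gamma}{\gamma+k(1-\gamma)}.$$
These are the decay rates simulated in [19], without their caps, and with trust acting on the odds. We take $\gamma_0=1/2$.

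**Corollary 2.** *In this model, for fixed $\eta>0$ and $K\to\infty$, the least variance inflation of an order-preserving single-session correction is*
$$\exp\Theta(K^\eta)\quad\text{if }\eta\le1,\qquad\qquad\exp\Theta(K\log K)\quad\text{if }\eta>1.$$
*For $\eta\ge1$, inflation polynomial in $K$ requires $m=\Omega(K^{\eta-1}\log K)$ sessions per record, and this order suffices. For $\eta\le1$, every pairwise statistic (11) has inflation at most 5.*

*Proof.* Put $u=2\gamma-1$, $\theta_k=k^{-\eta}$ and $\sigma_k=1/(k+1)$. Then (4) holds with
$$\beta_k=\theta_k\sigma_k,\qquad\alpha_k=2\theta_k\sigma_k(1-\sigma_k),\qquad\kappa_k=2\sigma_k-1.$$
For $t=2s-1$, we obtain
$$z_k(t)=\frac{1-\theta_k\sigma_k}{(1-\sigma_k)^2}\cdot\frac{k^\eta}{k+1}\big((k+1)s-1\big)^2 .$$
The first factor lies in $[1,4]$. Taking $s=0$ gives $z_k(-1)\le4k^{\eta-1}$.

Conversely, for any $s$, the values $k+1$ with $|(k+1)s-1|<1/4$ lie in an interval whose endpoints have ratio $5/3$. So $\Omega(K)$ ranks $k\ge K/4$ have $z_k(t)=\Omega(K^{\eta-1})$, uniformly in $t$. These two estimates determine the order of $\log\Phi_1=\min_t\sum_k\log(1+z_k)$. Theorem 4 gives the first claim.

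Now let $\eta\ge1$. Since $\rho_k\ge e^{-1/z_k}$, there are constants $c,C>0$ with
$$\log\Phi_m\ge\min_t\sum_k\rho_k(t)^m\ge cK\exp(-Cm/K^{\eta-1}).$$
If $m\le K^{\eta-1}(\log K)/(2C)$, this is at least $c\sqrt K$, and the inflation is superpolynomial. If $m\ge10K^{\eta-1}\log K$ is odd, then $\rho_k(-1)^m\le K^{-2}$, so $\Phi_m\le2$.

Finally, for $i<j$ we have $|\kappa_i-\kappa_j|\le|\kappa_i+1|$. The inflation of (11) is thus at most $1+z_i(-1)$, which is at most 5 for $\eta\le1$. ∎

Not every non-affine model is expensive. For $\eta=0$, the example is a logistic two-tower model, and $t=-1$ gives $\Phi_1\le\prod_k(1-\sigma_k)^{-1}=K+1$.

Three restrictions should be kept in mind.

- The lower bounds assume a fixed displayed ranking. They apply to corrections that must work under every logging policy, but a chosen randomized policy can avoid them.
- They bound the variance of labels and of smooth scores. As (11) shows, they do not bound the sample complexity of every ranking algorithm.
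- The constants in Theorem 1 come from compactness. We have explicit exponents only for exact order preservation in projective models.

## 7 Conclusion

For a fixed displayed ranking with independent clicks, there is exactly one class of single-session models beyond the affine one whose order can be corrected exactly: the projective class. When each click curve is approximately shared by many ranks, any single-session correction that improves on the resolution of the best affine estimator has exponential noise. Within the projective class, $\Phi_m$ gives the size of this cost, and pairwise comparisons avoid it.

Future work could determine how much randomization of the logging policy removes the cost, and how the bounds change when the click curves must be estimated.
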